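\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}

\title{Convergence of PDMM with Linear Equality and Inequality Constraints using a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence of the primal-dual method of multipliers (PDMM) for separable convex problems with linear equality and inequality constraints. Heusdens and Zhang showed that the primal iterates converge without averaging whenever the iteration has a fixed point and the subdifferential of the cost is uniformly monotone, and that they do so almost surely under random updates. We give a short, self-contained proof of this theorem. It rests on a count: a value that is stored with probability $p$ is then held for $1/p$ iterations on average, so every computed value is used once on average. The stochastic case then follows from the same one-step inequality as the synchronous case, with no weighted norm, conditional expectation, martingale or Borel-Cantelli argument. The proof also covers strictly convex costs and unbounded random delays.
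\end{abstract}

\section{Introduction}

Many signal processing and learning tasks are carried out by networks of devices that each hold part of the data and can only reach their neighbours. Such a task is often written as a convex problem and split over the nodes. Since devices wake up at different times and packets get lost, one needs to know that the resulting algorithm still converges when only a random part of its variables is refreshed at each iteration.

The primal-dual method of multipliers (PDMM) \cite{ZH,SHK} is an algorithm of this kind. Heusdens and Zhang \cite{HZ} extended it from equality constraints to the problem
\begin{equation}
\begin{array}{ll}
\text{minimise} & \displaystyle\sum_{i\in\mathcal V} f_i(x_i)\\[4mm]
\text{subject to} & A_{ij}x_i+A_{ji}x_j\preceq b_{ij},\quad (i,j)\in\mathcal E,
\end{array}
\label{eq:graph}
\end{equation}
over a graph $G=(\mathcal V,\mathcal E)$, where any of the rows may also be an equality. Their main theorem \cite[Propositions 1 and 2]{HZ} assumes that the iteration has a fixed point and that the subdifferential of the cost is uniformly monotone. It states that the primal iterates converge to the solution for synchronous updates, and almost surely for random updates. The latter model includes asynchronous operation and transmission losses. Our purpose is to give a simpler proof of this theorem.

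\subsection{Related work}

For equality constraints and strongly convex, differentiable costs, convergence was shown in \cite{SHK} for synchronous updates and in \cite{JSH} for random ones. The results of \cite{HZ} were carried over to cone constraints in \cite{HZcone}. These works treat PDMM as Peaceman-Rachford splitting of a dual problem. The basic one-step estimate for that splitting goes back to Lions and Mercier \cite{LM}; see also \cite[Proposition 26.13]{BC}.

The usual treatment of random updates is that of Iutzeler, Bianchi, Ciblat and Hachem \cite{IBCH}; see \cite{CP} for a general theory. One weights each coordinate by the inverse of its update probability, computes a conditional expectation in the resulting norm, and obtains a supermartingale. The proof in \cite{HZ} takes this route. It quotes the conditional identity from earlier work and finishes with Markov's inequality and the Borel-Cantelli lemma.

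The closest precursor of our argument is due to Lahlou and Baran \cite[Section 5]{LB}. For a common update probability, they condition on the last time at which a coordinate was refreshed and obtain a convolution bound on the mean squared error. They deduce convergence when the Lipschitz constant is less than one, and propose to modify the operator when it equals one. Our count can be read as the sum over time of such a convolution, taken separately for each coordinate. In this form it applies to PDMM, whose Lipschitz constant can equal one. The representation of a sign constraint by an absolute value, used in Lemma~\ref{lem:step}, also appears in \cite{LB}.

\subsection{Main contribution}

We prove both propositions of \cite{HZ} under their original assumptions. The main simplification is in the stochastic case. Instead of constructing a quantity that decreases in conditional expectation, we add up the squared Euclidean errors along the trajectory and count how often each computed value occurs in the sum. The expected count is one, whatever the update probabilities are.

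The one-step inequality that we need is the same as in \cite{HZ}, and we do not claim it as new. We obtain it directly from the update equations as a difference of two squares, so that no dual problem and no maximal monotonicity are required. The whole convergence argument consists of Lemmas~\ref{lem:step} and~\ref{lem:fix} and the proof of Proposition~\ref{prop:stoch}. As by-products, we find that strict monotonicity is enough and that random delays may be allowed.

\subsection{Organisation of the paper}

Section~\ref{sec:back} fixes notation, Section~\ref{sec:problem} describes the problem and Section~\ref{sec:update} recalls the algorithm. Sections~\ref{sec:conv} and~\ref{sec:stoch} treat synchronous and stochastic updates, respectively. Section~\ref{sec:example} gives an example of slow convergence, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:back}

\subsection{Notations}

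We keep the notation of \cite{HZ} where possible. Thus $\N=\{0,1,\ldots\}$, $\|\cdot\|$ is the Euclidean norm, a superscript $(k)$ is an iteration index, and random iterates are written in capitals. Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is closed, convex and proper (CCP). We write $g\in\partial f(x)$ if $f(u)\ge f(x)+g^T(u-x)$ for all $u$.

\subsection{Properties of subgradients}

\begin{definition}[Uniform and strict monotonicity]
Let $\phi:\R_+\to\R_+$ be nondecreasing and zero only at $0$. We call $\partial f$ uniformly monotone with modulus $\phi$ if
\[
(g-\bar g)^T(x-\bar x)\ge\phi(\|x-\bar x\|)
\]
whenever $g\in\partial f(x)$ and $\bar g\in\partial f(\bar x)$. We call it strictly monotone if the left-hand side is positive for $x\ne\bar x$, which is a weaker condition.
\end{definition}

We use two elementary facts. First, for a convex quadratic $q$,
\begin{equation}
x\text{ minimises }f+q\quad\Leftrightarrow\quad-\nabla q(x)\in\partial f(x).
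\label{eq:fermat}
\end{equation}
For ``$\Rightarrow$'', compare $x$ with $x+t(u-x)$, use the convexity of $f$ and let $t\downarrow0$. For ``$\Leftarrow$'', add the subgradient inequalities of $f$ and $q$. Second, if $\partial f$ is strictly monotone and $g\in\partial f(x)$, then
\begin{equation}
f(u)>f(x)+g^T(u-x)\quad\text{for all }u\ne x,
\label{eq:strict}
\end{equation}
since equality would make $g$ a subgradient at $u$ as well.

\section{Problem Setting}
\label{sec:problem}

With $f(x)=\sum_if_i(x_i)$ and the constraints stacked into $m$ scalar rows, problem \eqref{eq:graph} reads
\begin{equation}
\begin{array}{ll}
\text{minimise} & f(x)\\[1mm]
\text{subject to} & (Ax-b)_\ell\le0,\quad \ell\in\mathcal I,\\[1mm]
& (Ax-b)_\ell=0,\quad \ell\notin\mathcal I,
\end{array}
\label{eq:primal}
\end{equation}
where $\mathcal I\subseteq\{1,\ldots,m\}$ is the set of inequality rows. Each row is shared by the two ends of an edge. Separating their contributions gives $A=C_1+C_2$, and we put
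\[
C=\begin{pmatrix}C_1\\C_2\end{pmatrix}\in\R^{2m\times n},\qquad
d=\frac12\begin{pmatrix}b\\b\end{pmatrix}\in\R^{2m}.
\]
For $y\in\R^{2m}$, we call $(y_\ell,y_{\ell+m})$ the $\ell$th \emph{pair} of $y$. The $\ell$th pair of $Cx-d$ has sum $(Ax-b)_\ell$. A node constraint is a row for which one of the two contributions is zero. We make no assumption on the rank of $A$ or on the graph.

\section{Update equations}
\label{sec:update}

Fix $c>0$. One step of PDMM \cite{HZ} maps an auxiliary vector $z\in\R^{2m}$ to $T(z)$ by
\begin{subequations}
\label{eq:pdmm}
\begin{align}
x&=\arg\min_u\Big(f(u)+z^TCu+\frac c2\|Cu-d\|^2\Big),\label{eq:x}\\
y&=z+2c(Cx-d),\label{eq:y}\\
T(z)&=R(y).
\end{align}
\end{subequations}
The data exchange $R$ acts on the $\ell$th pair $(v,w)$ of $y$ by
\[
(v,w)\mapsto
\begin{cases}
(-v,-w)&\text{if }\ell\in\mathcal I\text{ and }v+w\le0,\\
(w,v)&\text{otherwise.}
\end{cases}
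\]
We say that the pair is \emph{negated} or \emph{swapped}, respectively. By \eqref{eq:fermat} and \eqref{eq:y}, the point $x$ is a minimiser in \eqref{eq:x} if and only if
\begin{equation}
g:=-\tfrac12C^T(z+y)\in\partial f(x).
\label{eq:g}
\end{equation}
Under the assumptions of the theorem there is exactly one minimiser for every $z$. For completeness, we check this in Section~\ref{sec:exist}.

\subsection{Relation with Peaceman-Rachford splitting}

The propositions of \cite{HZ} are phrased for the operator $(2J_{cT_2}-I)\circ(2J_{cT_1}-I)$, where $J_S=(I+S)^{-1}$ and
\[
T_1=d-C\partial f^*(-C^T\,\cdot\,),\qquad T_2=\partial I_M.
\]
Here $\partial f^*=(\partial f)^{-1}$, and $I_M$ is the indicator function of the set $M$ of vectors whose pairs are $(\lambda_\ell,\lambda_\ell)$ with $\lambda_\ell\ge0$ for $\ell\in\mathcal I$. We verify that this operator is $T$. This serves only to match the statements.

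By definition, $\mu\in J_{cT_1}(z)$ means that $\mu=z+c(Cx-d)$ for some $x$ with $-C^T\mu\in\partial f(x)$. This is \eqref{eq:y} and \eqref{eq:g} with $y=2\mu-z$. Next, $J_{cT_2}$ is the projection onto $M$, which is a product of diagonal lines and half-lines. It sends a pair $(v,w)$ to $(0,0)$ if $\ell\in\mathcal I$ and $v+w\le0$, and to $\frac12(v+w,v+w)$ otherwise. Hence $2J_{cT_2}-I=R$.

\section{Convergence of synchronous PDMM}
\label{sec:conv}

\begin{lemma}
\label{lem:step}
Let $(z,x,y,g)$ and $(\bar z,\bar x,\bar y,\bar g)$ both satisfy \eqref{eq:y} and \eqref{eq:g}. Then
\[
\|z-\bar z\|^2-\|R(y)-R(\bar y)\|^2\ge4c\,(g-\bar g)^T(x-\bar x).
\]
\end{lemma}
\begin{proof}
On each pair, $R$ changes the sign of the difference $v-w$. It replaces the sum $v+w$ by $|v+w|$ if $\ell\in\mathcal I$, and keeps it otherwise. Sum and difference are orthogonal coordinates, so $\|R(y)-R(\bar y)\|\le\|y-\bar y\|$. Moreover, by \eqref{eq:y} and \eqref{eq:g},
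\begin{align*}
\|z-\bar z\|^2-\|y-\bar y\|^2
&=(z+y-\bar z-\bar y)^T(z-y-\bar z+\bar y)\\
&=-2c\,(z+y-\bar z-\bar y)^TC(x-\bar x)\\
&=4c\,(g-\bar g)^T(x-\bar x).\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:fix}
Let $\partial f$ be strictly monotone, and let $z^*$ be a fixed point of $T$ with associated vectors $x^*,y^*,g^*$. Then $x^*$ is the unique solution of \eqref{eq:primal}.
\end{lemma}
\begin{proof}
We have $z^*=R(y^*)$. Let $s_\ell$ be the sum of the $\ell$th pair of $y^*$. By \eqref{eq:y}, the $\ell$th pair of $y^*-z^*$ has sum $2c(Ax^*-b)_\ell$. If the pair is swapped, this sum is $0$, and we put $\lambda_\ell=s_\ell/2$. If it is negated, this sum is $2s_\ell\le0$, and we put $\lambda_\ell=0$. Thus $x^*$ is feasible, $\lambda^T(Ax^*-b)=0$, and $\lambda_\ell\ge0$ for $\ell\in\mathcal I$. In both cases the $\ell$th pair of $\frac12(z^*+y^*)$ is $(\lambda_\ell,\lambda_\ell)$, so $g^*=-A^T\lambda$. For every feasible $u\ne x^*$, \eqref{eq:strict} now gives
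\[
f(u)-f(x^*)>\lambda^T(Ax^*-Au)=\lambda^T(b-Au)\ge0.\qedhere
\]
\end{proof}

If $\partial f$ is uniformly monotone, Lemma~\ref{lem:step} with $\bar z=z^*$ yields
\begin{equation}
4c\,\phi(\|x-x^*\|)\le\|z-z^*\|^2-\|T(z)-z^*\|^2.
\label{eq:step}
\end{equation}

\begin{proposition}[{\cite[Proposition 1]{HZ}}]
\label{prop:sync}
Suppose that $T$ has a fixed point and that $\partial f$ is uniformly monotone. For any $z^{(0)}\in\R^{2m}$, let $z^{(k+1)}=T(z^{(k)})$, and let $x^{(k)}$ be the minimiser \eqref{eq:x} at $z^{(k)}$. Then $x^{(k)}$ converges to the solution $x^*$ of \eqref{eq:primal}.
\end{proposition}
\begin{proof}
Summing \eqref{eq:step} gives $4c\sum_k\phi(\|x^{(k)}-x^*\|)\le\|z^{(0)}-z^*\|^2$. For each $\epsilon>0$ we have $\phi(\epsilon)>0$, so only finitely many $k$ satisfy $\|x^{(k)}-x^*\|\ge\epsilon$.
\end{proof}

\subsection{Existence of the iterates}
\label{sec:exist}

Suppose that $\partial f$ is strictly monotone and that $z^*$ is a fixed point, that is, some minimiser $x^*$ in \eqref{eq:x} at $z^*$ gives $R(y^*)=z^*$. Lemma~\ref{lem:step} with $\bar z=z$ shows that \eqref{eq:x} has at most one minimiser for each $z$. To see that it has one, let
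\[
h(u)=f(u)-f(x^*)-g^{*T}(u-x^*).
\]
This function is CCP, zero at $x^*$ and, by \eqref{eq:strict}, positive elsewhere. On the compact sphere $\|u-x^*\|=\epsilon$ it therefore has a lower bound $\delta_\epsilon>0$, and convexity gives
\begin{equation}
h(u)\ge\delta_\epsilon\|u-x^*\|/\epsilon\quad\text{for }\|u-x^*\|\ge\epsilon.
\label{eq:growth}
\end{equation}
By \eqref{eq:g}, the objective in \eqref{eq:x} equals, up to a constant,
\[
h(u)+\big(z-\tfrac12(z^*+y^*)\big)^TCu+\frac c2\|Cu-d\|^2.
\]
The sum of the last two terms is bounded below. Hence the objective is closed, proper and tends to $+\infty$ with $\|u\|$, so it attains its minimum.

\section{Convergence of stochastic PDMM}
\label{sec:stoch}

Let $(\xi^{(k)})_{k\in\N}$ be i.i.d.\ random vectors in $\{0,1\}^{2m}$ such that $p_e=\Pr\{\xi_e^{(0)}=1\}>0$ for every entry $e=1,\ldots,2m$. The entries of one vector may depend on each other in any way. Starting from $Z^{(0)}=z^{(0)}$, the stochastic iteration is
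\begin{equation}
Z_e^{(k+1)}=
\begin{cases}
T(Z^{(k)})_e&\text{if }\xi_e^{(k)}=1,\\
Z_e^{(k)}&\text{if }\xi_e^{(k)}=0,
\end{cases}
\label{eq:stoch}
\end{equation}
and $X^{(k)}$ is the minimiser \eqref{eq:x} at $Z^{(k)}$. The model of \cite{HZ}, with its random node activations and transmission losses, is the case where all entries of a directed edge share one Bernoulli variable.

The sum in Proposition~\ref{prop:sync} telescopes because every output of $T$ serves as an input exactly once. Under \eqref{eq:stoch}, this remains true on average.

\begin{proposition}[{\cite[Proposition 2]{HZ}}]
\label{prop:stoch}
Suppose that $T$ has a fixed point and that $\partial f$ is uniformly monotone. Then, for any $z^{(0)}\in\R^{2m}$, the iterates $X^{(k)}$ converge almost surely to the solution $x^*$ of \eqref{eq:primal}.
\end{proposition}
\begin{proof}
Write $W^{(t)}=T(Z^{(t)})$. Each $Z_e^{(k)}$ is a copy of either $z_e^{(0)}$ or an output $W_e^{(t)}$ with $t<k$. The output $W_e^{(t)}$ is in use at iteration $t+1+j$ exactly when $\xi_e^{(t)}=1$ and the next $j$ values of $\xi_e$ are $0$. The total number $N_e^{(t)}$ of iterations at which it is in use therefore has mean
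\[
\E N_e^{(t)}=\sum_{j\ge0}p_e(1-p_e)^j=1.
\]
This number is a function of $\xi^{(t)},\xi^{(t+1)},\ldots$, so it is independent of $W^{(t)}$, which is a function of $\xi^{(0)},\ldots,\xi^{(t-1)}$. Likewise, the number $L_e$ of iterations at which $z_e^{(0)}$ is in use has mean $\sum_{j\ge0}(1-p_e)^j=1/p_e$.

Let $z^*$ be a fixed point and $K\in\N$. Grouping the copies by their origin gives
\begin{align*}
\sum_{k=0}^K\|Z^{(k)}-z^*\|^2\le{}&\sum_eL_e\,(z_e^{(0)}-z_e^*)^2\\
&+\sum_{t=0}^K\sum_eN_e^{(t)}(W_e^{(t)}-z_e^*)^2.
\end{align*}
Taking expectations, with $B=\sum_e(\E L_e)(z_e^{(0)}-z_e^*)^2<\infty$, we get
\begin{equation}
\sum_{k=0}^K\E\|Z^{(k)}-z^*\|^2\le B+\sum_{k=0}^K\E\|T(Z^{(k)})-z^*\|^2.
\label{eq:count}
\end{equation}
Both sides are finite, since each $Z^{(k)}$ takes finitely many values. Subtracting the last sum, applying \eqref{eq:step} and letting $K\to\infty$ yields
\begin{equation}
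\E\sum_{k=0}^\infty\phi(\|X^{(k)}-x^*\|)\le\frac B{4c}.
\label{eq:sum}
\end{equation}
The series is thus finite almost surely. Wherever it is finite, $X^{(k)}\to x^*$ as in Proposition~\ref{prop:sync}.
\end{proof}

\begin{remark}
The constant $B$ equals the squared weighted distance $\|z^{(0)}-z^*\|_Q^2$ of \cite{HZ}, so \eqref{eq:sum} loses nothing. There, the weights $1/p_e$ are chosen in advance to produce a supermartingale. Here they arise as the mean lifetimes of the initial values, and only their finiteness matters.
\end{remark}

This completes the proof of the theorem of \cite{HZ}. The next two subsections show that the same proof gives more.

\subsection{Strictly convex costs}

Both propositions hold if $\partial f$ is only strictly monotone, and hence for every strictly convex CCP function $f$. Indeed, the two lemmas and Section~\ref{sec:exist} use no more than this. Since $g\in\partial f(x)$ implies $g^T(x-x^*)\ge f(x)-f(x^*)$, we have $(g-g^*)^T(x-x^*)\ge h(x)$. Therefore \eqref{eq:step} and \eqref{eq:sum} hold with $h$ in place of $\phi(\|\cdot-x^*\|)$. It follows that $h(X^{(k)})\to0$ almost surely, and \eqref{eq:growth} gives $X^{(k)}\to x^*$. Synchronous updates are the case $p_e=1$.

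\subsection{PDMM with random delays}

Let $(D^{(t)})_{t\in\N}$ be i.i.d.\ random vectors in $(\N\cup\{\infty\})^{2m}$ with $\Pr\{D_e^{(0)}<\infty\}>0$ for every $e$. Suppose that $W_e^{(t)}=T(Z^{(t)})_e$ is available from iteration $t+1+D_e^{(t)}$ onwards. Let $Z_e^{(k)}$ be the available output with the largest $t$, or $z_e^{(0)}$ if there is none. The iteration \eqref{eq:stoch} corresponds to delays in $\{0,\infty\}$. For an inequality row, $W_e^{(t)}$ depends on both members of a pair, so an implementation must combine $y$-values with the same time stamp.

Proposition~\ref{prop:stoch} and its extension to strictly convex costs remain true in this model. Only the two means have to be recomputed. Fix $e$ and put
\[
\pi_0=1,\qquad \pi_j=\prod_{r=0}^{j-1}\Pr\{D_e^{(0)}>r\}.
\]
The initial value is in use at iteration $j$ with probability $\pi_j$. The factors are eventually bounded by a constant less than one, so $\E L_e=\sum_j\pi_j<\infty$. The output $W_e^{(t)}$ is in use at iteration $t+1+j$ exactly when $D_e^{(t)}\le j$ and $D_e^{(t+i)}>j-i$ for $i=1,\ldots,j$. This event has probability $\pi_j-\pi_{j+1}$, so again $\E N_e^{(t)}=1$. Finally, $N_e^{(t)}$ depends only on $D^{(t)},D^{(t+1)},\ldots$, while $Z^{(t)}$ depends only on $D^{(0)},\ldots,D^{(t-1)}$ with entries truncated at $t$. The independence and finiteness used for \eqref{eq:count} therefore still hold, and the rest of the proof is unchanged.

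No moment of the delays is assumed and no damping is needed. For other results on unbounded delays, see \cite{HY}, where the step size depends on the delays, and \cite{WLMJ}, which treats averaged operators in a master-worker architecture.

\section{An example}
\label{sec:example}

The modulus in \eqref{eq:sum} cannot be replaced by the squared error. Take two nodes with $f_i(x_i)=x_i^4/4$, the constraint $x_1+x_2\le0$, and $c=1$. Then $C=I$, $d=0$, and $z^*=0$ is a fixed point with $x^*=0$. Since $(v^3-w^3)(v-w)\ge(v-w)^4/4$, the subdifferential is uniformly monotone with $\phi(r)=r^4/8$.

The updates \eqref{eq:pdmm} read $z_i=-x_i-x_i^3$ and $y_i=x_i-x_i^3$. From $z^{(0)}=(-5/8,5/8)^T$, the synchronous iterates are $x^{(k)}=(a_k,-a_k)^T$, where $a_0=1/2$ and
\[
a_{k+1}+a_{k+1}^3=a_k-a_k^3.
\]
Hence $0<a_{k+1}<a_k$ and $a_{k+1}\ge a_k(1-2a_k^2)$. If $\sum_ka_k^2$ were finite, then $\prod_k(1-2a_k^2)$ would be positive and $a_k$ would not tend to $0$, contrary to Proposition~\ref{prop:sync}. Thus $\sum_k\|x^{(k)}-x^*\|^2=\infty$.

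The last step of the proof of \cite[Proposition 2]{HZ} asserts that the expected squared errors are summable, which this example rules out. The slip is harmless, as Markov's inequality can be applied to $\phi(\|X^{(k)}-x^*\|)$ instead. Our proof does not need that step.

\section{Conclusions}
\label{sec:concl}

We have given an elementary proof of the theorem of Heusdens and Zhang on the primal convergence of PDMM with linear equality and inequality constraints. The node update lowers the squared distance to a fixed point by an amount that controls the primal error, and the data exchange does not raise it. Under random updates every computed value is used once on average, so these amounts have a finite expected sum. The same reasoning applies to strictly convex costs and to networks with random delays.

\end{document}
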